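\documentclass[a4paper,aps,prl,amsmath,amssymb,onecolumn,10pt]{revtex4-1}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\lmin}{\lambda_{\text{min}}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Large Deviations of the Smallest Wishart-Laguerre Eigenvalue from a Scalar Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give an elementary proof of the two large deviation laws found by Katzav and P\'erez Castillo for the smallest eigenvalue of the Wishart-Laguerre ensemble. It covers every fixed $\beta>0$ and $M\ge N$ with $M/N\to1+\alpha<\infty$, where $\alpha>0$ for the left tail. Both rate functions come from Gaussian elimination in the bidiagonal model, without potential theory. Starting from the known hard edge diffusion, we also prove the laws for almost square matrices, $M=N+a$, in the limit $N\to\infty$ followed by $a\to\infty$.
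\end{abstract}
\maketitle

In 1953 Dyson computed the spectrum of a chain of oscillators with gamma distributed couplings by following a continued fraction along the chain \cite{Dyson}. The sample covariance matrices that Wishart had introduced into statistics \cite{Wishart} look very different, since every entry is coupled to many others. Their eigenvalues are nevertheless those of just such a chain, with couplings that vary slowly from one end to the other \cite{Silverstein,DE}.

The smallest of these eigenvalues matters wherever a matrix has to be inverted. In statistics it controls the sensitivity of a least squares fit. In compressive sensing one needs many submatrices to be well conditioned at once \cite{CT}, so even its exponentially rare fluctuations count.

Our aim is to show that the chain gives the exact exponential rates of these fluctuations in a few steps of calculus. Raising the smallest eigenvalue turns out to be a separate two-variable minimisation at each site, and lowering it is an escape over a one-dimensional barrier.

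For $\beta>0$ and $M\ge N$, the Wishart-Laguerre ensemble consists of $N$ positive eigenvalues with joint PDF proportional to
\be
\prod_{i=1}^N\lambda_i^{\beta(M-N+1)/2-1}e^{-\beta\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
\label{pdf}
\ee
For $\beta=1,2,4$ they are the squared singular values of a real, complex or quaternionic $M\times N$ Gaussian matrix. We write $\alpha_N=(M-N)/N$ and denote its limit by $\alpha$. The edges of the spectrum are then at $N\zeta_\pm$, with $\zeta_\pm=(\sqrt{1+\alpha}\pm1)^2$.

The convergence of $\lmin/N$ to $\zeta_-$ was proved for real matrices in \cite{Silverstein}, and its Tracy-Widom (TW) fluctuations for $\alpha>0$ are treated in \cite{FS}. The large fluctuations were computed by Katzav and P\'erez Castillo \cite{KPC}, using the Coulomb gas method of \cite{DM} on the right and the argument of \cite{MV} on the left. Making that route rigorous takes large deviation estimates for the spectral density \cite{BG,HP}, the equilibrium measure in the presence of a wall, the evaluation of its logarithmic energy, and a separate analysis of one detached eigenvalue \cite{BDG}. Wang and Zeng \cite{WZ} have recently carried out this programme in much greater generality. For the left tail, Forrester \cite{Forrester} obtained finer asymptotics from a Gaussian fluctuation theorem, and Stojnic \cite{Stojnic} obtained a one-sided bound for real matrices by Gaussian comparison.

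Another line of work, to which our method belongs, starts from tridiagonal and bidiagonal models. It has given the tails of the TW laws through a Riccati diffusion \cite{RRV}, as well as small and moderate deviation estimates at finite $N$ \cite{LR,BBBK}. The idea of expressing a spectral rate function through the cost of independent entries underlies the sum rules of \cite{GNR}. Here we obtain matching upper and lower bounds over the whole large deviation range. The only random matrix input for the main theorem is the exact finite-$N$ model of \cite{DE}.

The rate functions of \cite{KPC} are as follows. For $\zeta\ge\zeta_-$ let $U=w^2$, where $w$ is the largest root of
\be
w^3-(\zeta+2\alpha+4)w+2\alpha\sqrt\zeta=0
\label{cubic}
\ee
(this root is given in trigonometric form in \cite{KPC}). Put
\be
S(\zeta)=\frac{\zeta+U}{2}-\frac{(U-\zeta)^2}{32}-\ln\frac{U-\zeta}{4}+\frac\alpha4(\sqrt U-\sqrt\zeta)^2+\frac{\alpha^2}{4}\ln(\zeta U)-\alpha(\alpha+2)\ln\frac{\sqrt U+\sqrt\zeta}{2},
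\label{S}
\ee
omitting the terms in $\alpha$ when $\alpha=0$. The right rate function is $\Phi_+(h)=\frac12[S(\zeta_-+h)-S(\zeta_-)]$. With $\Delta=4\sqrt{1+\alpha}$, the left rate function is
\be
\Phi_-(h)=-\frac\alpha2\ln\Big(1-\frac h{\zeta_-}\Big)-\frac{\sqrt{h(h+\Delta)}}2+2\ln\frac{\sqrt{h+\Delta}-\sqrt h}{\sqrt\Delta}+\alpha\ln\Big(1+2\sqrt{\frac h{\zeta_-}}\,\frac{\sqrt{h+\Delta}-\sqrt h}{\Delta}\Big).
\label{Phim}
\ee

\medskip\noindent\textbf{Theorem 1.} \emph{Fix $\beta>0$, and let $N\to\infty$ with $M\ge N$ and $\alpha_N\to\alpha\in[0,\infty)$. Then}
\begin{align}
-\frac1{\beta N^2}\ln P(\lmin\ge N\zeta)&\to\Phi_+(\zeta-\zeta_-), &&\zeta\ge\zeta_-,\label{right}\\
-\frac1{\beta N}\ln P(\lmin\le N\zeta)&\to\Phi_-(\zeta_--\zeta), &&0<\zeta\le\zeta_-.\label{left}
\end{align}

To prove this we first set up the chain. Let $n=\beta N/2$. For $k=1,\dots,N$, write $\kappa=k/N$ and let $X_k$ and $Y_k$ be gamma variables with rate $n$ and means $\kappa+\alpha_N$ and $\kappa$, all independent. Let $B$ be the $N\times N$ bidiagonal matrix with $B_{kk}=\sqrt{X_k}$ and $B_{k+1,k}=\sqrt{Y_k}$. By Theorem 3.4 of \cite{DE}, with the order of the indices reversed, the eigenvalues of $NBB^T$ have the PDF \eqref{pdf}.

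For $\zeta>0$, the matrix $BB^T-\zeta$ is positive definite exactly when all its pivots are positive. These are $D_1=X_1-\zeta$ and $D_{k+1}=X_{k+1}+Y_k-\zeta-X_kY_k/D_k$. Substituting $D_k=X_k-s_k$ gives
\be
s_1=\zeta,\qquad s_{k+1}=f_{X_k,Y_k}(s_k),\qquad
f_{X,Y}(s)=\begin{cases}\zeta+Ys/(X-s),&s<X,\\ \infty,&s\ge X,\end{cases}
\label{chain}
\ee
which is the differential stationary qd transform of numerical linear algebra \cite{DP}. Thus $\lmin>N\zeta$ if and only if $s_{N+1}<\infty$. We then say that the chain \emph{survives}, and otherwise that it \emph{explodes}. Note that $s_k\ge\zeta$, and that $f_{X,Y}(s)$ is nondecreasing in $s$ and $Y$ and nonincreasing in $X$.

We measure the deviation of a site from its mean by the energy
\be
\cE_\kappa(X,Y)=I_{\kappa+\alpha}(X)+I_\kappa(Y),\qquad I_m(z)=z-m-m\ln\frac zm\ \ge\ (\sqrt z-\sqrt m)^2,
\label{energy}
\ee
and set $E_k=\cE_\kappa(X_k,Y_k)$. Whenever a quantity is attached to the random chain of length $N$, it is evaluated with $\alpha_N$ in place of $\alpha$. For $0<\epsilon<1$ and $0<X,Y\le R$ we have
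\begin{gather}
\big\langle e^{(1-\epsilon)nE_k}\big\rangle\le K_\epsilon,\label{up}\\
\min\big\{P(X_k\ge X,\,Y_k\le Y),\ P(X_k\le X,\,Y_k\ge Y)\big\}\ge c_RN^{-2}e^{-n\cE_\kappa(X,Y)},\label{low}
\end{gather}
with positive constants independent of $k$ and $N$. Indeed, the logarithm $v$ of a gamma variable with rate $n$ and mean $m$ has density $C(nm)e^{-nI_m(e^v)}$, where $C(\nu)=\nu^\nu e^{-\nu}/\Gamma(\nu)$, and here $nm\ge\beta/2$. Each of the two variables contributes the factor $C(nm)/C(\epsilon nm)$ to \eqref{up}, and this is bounded by Stirling's formula. For \eqref{low}, note that $C(nm)$ is bounded below, and integrate the density over an interval of length $1/N$ on the required side of $\ln X$ or $\ln Y$. On that interval the derivative $e^v-m$ of $I_m(e^v)$ is bounded.

\medskip
We begin with the fluctuations to the right. Let $\zeta>\zeta_-$ and $r=\sqrt\zeta$. A long bidiagonal matrix with constant entries $x>y$ has smallest singular value close to $x-y$. This suggests minimising $\cE_\kappa(x^2,y^2)$ at each site subject to $x-y\ge r$. The solution and its multiplier $\mu$ are best parametrised by $y>0$, so we define
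\be
x=\max\big\{y+r,\sqrt{y^2+\alpha}\big\},\qquad \mu=\Big(r-\frac{\alpha}{2y+r}\Big)_+,\qquad \kappa=y(y+\mu).
\label{profile}
\ee
Since $\kappa$ increases strictly from $0$ to $\infty$ with $y$, this makes $x$, $y$ and $\mu$ continuous nondecreasing functions of $\kappa$. If $\mu>0$ then $x-y=r$, and if $\mu=0$ then $x^2-y^2=\alpha$. In both cases
\be
(x+y)(x-y-\mu)=\alpha,\qquad x(x-\mu)=\kappa+\alpha,\qquad y(y+\mu)=\kappa.
\label{lagrange}
\ee
Let $j=\cE_\kappa(x^2,y^2)$, and let $x_k,y_k,\mu_k,j_k$ be the values at site $k$. The function $j$ is jointly continuous in $\kappa$ and $\alpha$, including at $\kappa=0$, where $\kappa\ln y=(y+\mu)y\ln y\to0$. Hence $N^{-1}\sum_kj_k\to J=\int_0^1j\,d\kappa$.

For the lower bound on the probability, suppose that $X_k\ge x_k^2$ and $Y_k\le y_k^2$ for all $k$. We have $s_1=r^2\le rx_1$, and $s_k\le rx_k$ implies
\[
s_{k+1}\le r^2+\frac{ry_k^2}{x_k-r}\le r^2+ry_k\le rx_k\le rx_{k+1}.
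\]
So the chain survives, and \eqref{low} gives $P(\lmin>N\zeta)\ge (c_RN^{-2})^Ne^{-n\sum_k j_k}$.

For the upper bound we show that no surviving chain is much cheaper. On survival $d=X_k/s_k-1$ is positive, and the Cauchy-Schwarz inequality gives
\be
\frac{X_ks_{k+1}}{s_k}=(1+d)\Big(r^2+\frac{Y_k}d\Big)\ge\big(r+\sqrt{Y_k}\big)^2 .
\label{CS}
\ee
It follows that
\be
E_k-j_k\ \ge\ \mu_k\Big[x_k\ln\frac{X_k}{x_k^2}-y_k\ln\frac{Y_k}{y_k^2}\Big]
\ \ge\ \mu_kx_k\ln\frac{X_k}{(r+\sqrt{Y_k})^2}
\ \ge\ \mu_kx_k\ln\frac{s_k}{s_{k+1}} .
\label{key}
\ee
The first inequality is the tangent bound for the convex functions $v\mapsto I_m(e^v)$, whose slopes are $\mu x$ and $-\mu y$ by \eqref{lagrange}. The second is trivial if $\mu=0$. Otherwise $x=r+y$, and it is the concavity bound $\ln[(r+\sqrt Y)/x]\ge(y/x)\ln(\sqrt Y/y)$. The third is \eqref{CS}.

The weights $\mu_kx_k$ are nonnegative, nondecreasing and bounded, and $\ln(s_k/\zeta)\ge0$. Summing by parts, and then using $s_N<X_N$ and \eqref{energy}, we obtain
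\[
\sum_{k<N}(E_k-j_k)\ \ge\ -\mu_{N-1}x_{N-1}\ln\frac{s_N}{\zeta}\ \ge\ -E_N-K
\]
for a constant $K$. Survival therefore forces $\sum_{k\le N}E_k\ge N(J+o(1))$. By \eqref{up} and Markov's inequality, this has probability at most $K_\epsilon^Ne^{-(1-\epsilon)nN(J+o(1))}$. Since $\epsilon$ is arbitrary, the limit in \eqref{right} exists and equals $J/2$.

It remains to recognise $J$, which we do by differentiating in $r$. At fixed $\kappa$, both $\mu$ and $j$ vanish up to $r=\sqrt{\kappa+\alpha}-\sqrt\kappa$. Beyond this threshold, \eqref{lagrange} gives $dj=2\mu(dx-dy)=2\mu\,dr$. The threshold is smallest at $\kappa=1$, where it equals $\sqrt{\zeta_-}$. So $J\to0$ as $\zeta\downarrow\zeta_-$, and $dJ/dr=2\int_0^1\mu\,d\kappa$.

Now hold $r$ fixed and vary $\kappa$ where $\mu>0$. Then $dx=dy$ and $(x+y)d\mu=2(r-\mu)dy$. Hence $r\,d\kappa=2xy\,d\mu+\mu(x+y)dy$, that is, $r\mu\,d\kappa=d(\mu^2xy)$. Either $\mu$ or $y$ vanishes at the lower end of this range, so
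\be
\frac{dJ}{dr}=\frac{2\mu^2xy}{r}\bigg|_{\kappa=1}.
\label{dJ}
\ee
At $\kappa=1$ put $w=x+y$. Then $y=(w-r)/2$ and $\mu=r-\alpha/w$, and $y(y+\mu)=1$ becomes the cubic \eqref{cubic}. That cubic is convex for $w>0$ and negative at $w=r$, so $w>r$ is its largest root. With $\sqrt U=x+y$ and $\sqrt\zeta=x-y$, Eq.~\eqref{S} reads
\[
S=x^2+(1+\alpha)y^2-\tfrac12x^2y^2-(1+\alpha)^2\ln x-\ln y+\tfrac12\alpha^2\ln(x^2-y^2).
\]
Differentiating, and then substituting \eqref{lagrange} with $\kappa=1$, we find
\begin{align*}
x^{-1}\partial_xS&=y^2+2\mu y-(x-\mu)^2+w(r-\mu)^2/r=2\mu^2y/r,\\
y^{-1}\partial_yS&=x^2-2\mu x-(y+\mu)^2-w(r-\mu)^2/r=-2\mu^2x/r.
\end{align*}
As $dx-dy=dr$, the derivative $dS/dr$ agrees with \eqref{dJ}, and $J=S(\zeta)-S(\zeta_-)$. This proves \eqref{right} for $\zeta>\zeta_-$. The case $\zeta=\zeta_-$ follows by monotonicity in $\zeta$.

\medskip
We turn to the fluctuations to the left. Let $0<\zeta<\zeta_-$ and $q=\sqrt{1+\alpha}$, and write $\zeta=(q-e^u)(q-e^{-u})$ with $0<u<\ln q$. For $s>\zeta$ define
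\[
V_\kappa(s)=(\kappa+\alpha)\ln s-\kappa\ln(s-\zeta)-s,\qquad V=V_1.
\]
Then $V_\kappa'\ge V'$ for $\kappa\le1$, and
\[
V'(s)=\frac{(s-\sigma_-)(\sigma_+-s)}{s(s-\zeta)},\qquad \sigma_\pm=q(q-e^{\mp u}),\qquad \sigma_\pm-\zeta=e^{\pm u}(q-e^{\mp u})>0.
\]
So $V$ rises between $\sigma_-$ and $\sigma_+$, forming a barrier of height
\be
H=V(\sigma_+)-V(\sigma_-)=\alpha\ln\frac{q-e^{-u}}{q-e^{u}}-2u-2q\sinh u=2\Phi_-(\zeta_--\zeta).
\label{H}
\ee
For the last equality, put $h=\zeta_--\zeta=4q\sinh^2(u/2)$ in \eqref{Phim}. Its four terms become $-\frac\alpha2\ln\frac{\zeta}{(q-1)^2}$, $-q\sinh u$, $-u$ and $\alpha\ln\frac{q-e^{-u}}{q-1}$.

The barrier is tied to the energy by a single identity. Applying $I_m(z)-I_m(tz)=(1-t)z+m\ln t$ to each of the two variables gives, for $s,s'>\zeta$,
\be
\cE_\kappa(X,Y)=V_\kappa(s')-V_\kappa(s)+(s'-s)\Big[1-\frac Xs+\frac Y{s'-\zeta}\Big]+\cE_\kappa\Big(\frac{s'}{s}X,\ \frac{s-\zeta}{s'-\zeta}Y\Big).
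\label{identity}
\ee
By \eqref{chain}, the square bracket has the same sign as $f_{X,Y}(s)-s'$. If $s'=s$ and $(X,Y)$ is the mean $(\kappa+\alpha,\kappa)$, the bracket equals $-V_\kappa'(s)$.

For the upper bound, fix $[\tau_-,\tau_+]\subset(\sigma_-,\sigma_+)$. On this interval $V'\ge\delta>0$ for all large $N$. Let $\bar s_k=\min\{\tau_+,\max\{\tau_-,s_k\}\}$, and consider a step with $\bar s_{k+1}>\bar s_k$. Then $s_k\le\bar s_k$ and $s_{k+1}\ge\bar s_{k+1}$, so $f_{X_k,Y_k}(\bar s_k)\ge\bar s_{k+1}$. Dropping the last two terms of \eqref{identity} gives
\[
E_k\ge V(\bar s_{k+1})-V(\bar s_k).
\]
Moreover, the bracket with $s=s'=\bar s_k$ is positive at $(X_k,Y_k)$ but at most $-\delta$ at the mean. Hence $X_k$ or $Y_k$ differs from its mean by at least a fixed amount, and \eqref{energy} gives $E_k\ge e_0$, with $e_0>0$ independent of $k$ and $N$.

Let $E_k^*=E_k$ if $E_k\ge e_0$, and $E_k^*=0$ otherwise. An exploding chain has $\bar s_1=\tau_-$ and $\bar s_{N+1}=\tau_+$, so $\sum_kE_k^*\ge V(\tau_+)-V(\tau_-)$. By \eqref{up}, $\langle e^{(1-2\epsilon)nE_k^*}\rangle\le1+K_\epsilon e^{-\epsilon ne_0}$. For $\epsilon<1/2$, Markov's inequality now yields
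\[
P(\lmin\le N\zeta)\le\big(1+K_\epsilon e^{-\epsilon ne_0}\big)^N\,e^{-(1-2\epsilon)n[V(\tau_+)-V(\tau_-)]}.
\]
The first factor tends to $1$ as $N\to\infty$. Letting $\epsilon\to0$ and $\tau_\pm\to\sigma_\pm$ afterwards, we get $P(\lmin\le N\zeta)\le e^{-n(H+o(1))}$.

For the lower bound we climb the barrier by running the noiseless dynamics backwards, as is customary in exit problems \cite{FW}. Take $\kappa=1$ and the limiting value of $\alpha$. Let $\bar V$ equal $V$ on $[\sigma_-,\sigma_+]$ and extend it continuously by constants, so that it is nondecreasing. We claim that each $s>\zeta$ admits a pair $(X,Y)$ with
\be
s'=f_{X,Y}(s)\ge s,\qquad \cE_1(X,Y)\le\bar V(s')-\bar V(s).
\label{move}
\ee
Let $f=f_{1+\alpha,1}$, so that $f(s)-s$ has the sign of $-V'(s)$. If $s\notin(\sigma_-,\sigma_+)$, take the mean $(1+\alpha,1)$, whose energy is zero. Otherwise $f(s)<s<\sigma_+=f(\sigma_+)$, so $f(s')=s$ for some $s'\in(s,\sigma_+)$. Take $X=(1+\alpha)s/s'$ and $Y=(s'-\zeta)/(s-\zeta)$. Both the bracket and the last term of \eqref{identity} then vanish, which proves \eqref{move}.

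Now raise the level from $\zeta$ to $\zeta+\eta$, which adds $\eta>0$ to every map in \eqref{chain}. Start from $\zeta+\eta$ and use at each step the pair just constructed for level $\zeta$. Every step gains at least $\eta$, and once $s\ge1+\alpha$ the next value is $\infty$. This gives a finite list of pairs, independent of $N$, whose total energy is at most $H$ by \eqref{move}.

Assign these pairs in order to the last sites of the chain, and require $X_k\le X$ and $Y_k\ge Y$ there. The chain at level $\zeta+\eta$ is always at least $\zeta+\eta$, so by monotonicity it explodes. At these sites $\kappa\to1$, and \eqref{low} gives $P(\lmin\le N(\zeta+\eta))\ge e^{-n(H+o(1))}$. Apply this with $\zeta-\eta$ in place of $\zeta$ and let $\eta\to0$; this also covers $\zeta=\zeta_-$. By \eqref{H} and the continuity of $\Phi_-$, we obtain \eqref{left}. Theorem 1 is proved. \hfill$\square$

\medskip
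For $\alpha>0$ the behaviour near the edge can be read off directly. On the right, $\mu\sim h/(2\sqrt{\zeta_-})$ and $xy\to q$ in \eqref{dJ}. On the left, $2\Phi_-'=(\sigma_+-\sigma_-)/\zeta=\sqrt{h(h+\Delta)}/\zeta$. As $h\to0$, therefore,
\[
\Phi_+(h)\sim\frac{q\,h^3}{24\zeta_-^2},\qquad \Phi_-(h)\sim\frac{2\sqrt q\,h^{3/2}}{3\zeta_-},
\]
which are the expansions matched to the TW tails in \cite{KPC}.

\medskip
We finally treat almost square matrices, $M=N+a$. For these, \cite{KPC} proposes the rate functions
\[
\Psi_+(x)=\frac{x-4\sqrt x+3+\ln x}{8},\qquad \Psi_-(x)=\ln\frac{1+\sqrt{1-x}}{\sqrt x}-\sqrt{1-x}.
\]
They cannot be exact exponents at fixed $a$, since both vanish at $x=1$ while the two tail probabilities add up to one (see also the Appendix of \cite{Forrester}). We prove that they are exact as $a\to\infty$.

We start from a theorem of Ram\'irez and Rider \cite{RR}, in the form of Eqs.~(1.2)--(1.3) of \cite{RRZ} with time rescaled. For fixed $a\ge0$, $N\lmin$ converges in law to a variable $\Lambda_a$. With $A=a+\frac12$, the probability $P(\Lambda_a>A^2x/4)$ equals the probability that
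\be
d\xi=db+A(1-\rho\cosh\xi)\,dt,\qquad \rho(t)=\sqrt x\,e^{-t/2},\qquad \xi(0)=+\infty,
\label{sde}
\ee
survives, that is, never reaches $-\infty$. Here $b$ is a Brownian motion with variance $4t/\beta$.

\medskip\noindent\textbf{Theorem 2.} \emph{Fix $\beta>0$. As $a\to\infty$,}
\begin{align*}
-\frac{1}{\beta a^2}\ln P(\Lambda_a>a^2x/4)&\to\Psi_+(x), &&x\ge1,\\
-\frac{1}{\beta a}\ln P(\Lambda_a\le a^2x/4)&\to\Psi_-(x), &&0<x\le1.
\end{align*}

By monotonicity in $x$ and continuity of $\Psi_\pm$, we may assume $x\ne1$ and use $A$ instead of $a$ in the thresholds and prefactors. For the same reason the shift $a\to a+1-2/\beta$ of \cite{KPC} does not change the limits.

Fix $0<\delta<1/4$. For $g\in L^2(0,\infty)$ put $Q(g)=\frac\beta8\int g^2$. Let $T(g)$ be the event that $\omega(t)=b(t)-\int_0^tg$ satisfies $|\omega(t)|\le\delta(1+t)$ for all $t$. The event $T(0)$ is symmetric and has a probability $c_\delta>0$ independent of $A$. We use two standard Gaussian facts:
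\begin{gather}
P(T(g))\ge c_\delta e^{-Q(g)},\label{CM}\\
P\big(\text{no $T(g)$ with $Q(g)\le R$ occurs}\big)\le1-F\big(F^{-1}(c_\delta)+\sqrt{2R}\big)=e^{-R+O(\sqrt R)},\label{iso}
\end{gather}
where $F$ is the standard normal distribution function. The first is the Cameron-Martin formula combined with Jensen's inequality, and the second is the Gaussian isoperimetric inequality \cite{Borell}. On $T(g)$ put $\psi=\xi-\omega$. Since $\ln\cosh$ is $1$-Lipschitz, until explosion
\be
\dot\psi=g+A(1-\tilde\rho\cosh\psi),\qquad |\ln(\tilde\rho/\rho)|\le\delta(1+t).
\label{ode}
\ee

Let first $x>1$, and note that $8\Psi_+(x)=\int_0^{\ln x}(\rho-1)^2dt$. With $g=A(\rho e^{2\delta(1+t)}-1)_+$, Eq.~\eqref{ode} gives $\dot\psi>0$ at $\psi=0$, so $T(g)$ implies survival. As $Q(g)/(\beta A^2)\to\Psi_+(x)$ when $\delta\to0$, the lower bound follows from \eqref{CM}.

Conversely, let $p$ be smooth with compact support in $(0,\ln x)$. There $\rho\cosh\xi\ge\rho+\xi^2/2$, so on survival an integration by parts in \eqref{sde} gives
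\[
\int p^2db=\int\big[Ap^2(\rho\cosh\xi-1)-2p\dot p\,\xi\big]dt\ \ge\ A\int p^2(\rho-1)\,dt-\frac2A\int\dot p^2dt .
\]
The left side is a centred Gaussian variable with variance $\frac4\beta\int p^4$. Its tail bound gives the upper bound, on letting $A\to\infty$ and then $p^2\to\rho-1$ in $L^2(0,\ln x)$.

Now let $x<1$. The function $W_x(\psi)=\psi-\sqrt x\sinh\psi$ increases exactly on the interval $\cosh\psi\le1/\sqrt x$, and it rises there by $2\Psi_-(x)$. For the upper bound take $W=W_{x'}$ with $x'=xe^{2\delta}<1$. Then \eqref{ode} gives $\dot\psi\ge g+AW'(\psi)$. An exploding path crosses the interval where $W'\ge0$ from right to left, and during the crossing
\[
\frac{d}{dt}W(\psi)\ge gW'+AW'^2\ge-\frac{g^2}{4A}.
\]
So explosion on $T(g)$ requires $Q(g)\ge\beta A\Psi_-(x')$. Apply \eqref{iso} with $R=\beta A\Psi_-(x')-1$, and let $A\to\infty$ and then $\delta\to0$.

For the lower bound take $W=W_{x'}$ with $x'=xe^{-4\delta}$. Let $\phi$ solve $\dot\phi=-A(|W'(\phi)|+\delta)$, starting from $+\infty$ at time $1/A$. It reaches $-\infty$ after a further time $O(1/A)$. Put $g=\dot\phi-AW'(\phi)$ during this passage and $g=0$ otherwise. For large $A$, on $T(g)$, we have $\dot\psi\le g+AW'(\psi)$ during the passage. The function $\phi$ satisfies the same relation with equality and starts above $\psi$, so by comparison $\psi$ explodes. Finally, by dominated convergence as $\delta\to0$,
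\[
\frac{Q(g)}{\beta A}=\frac18\int_{-\infty}^\infty\frac{(2(W')_++\delta)^2}{|W'|+\delta}\,d\phi\ \to\ \frac12\int_{-\infty}^\infty(W_x')_+\,d\phi=\Psi_-(x),
\]
and \eqref{CM} completes the proof of Theorem 2. \hfill$\square$

\medskip
In summary, for fixed $\beta>0$ and a finite limiting aspect ratio, both rate functions of the smallest eigenvalue follow from the recursion \eqref{chain}. The right one rests on the inequality \eqref{CS} and the left one on the identity \eqref{identity}, and neither requires the spectral density. The same two mechanisms give $\Psi_\pm$ for almost square matrices when $N\to\infty$ first and $a\to\infty$ second. We have not treated that scaling when $a$ and $N$ grow together with $a=o(N)$. It would also be interesting to extract the subexponential prefactors from the recursion.

\begin{thebibliography}{99}
\bibitem{Dyson} F.~J. Dyson, Phys. Rev. \textbf{92}, 1331 (1953).
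\bibitem{Wishart} J. Wishart, Biometrika \textbf{20A}, 32 (1928).
\bibitem{Silverstein} J.~W. Silverstein, Ann. Probab. \textbf{13}, 1364 (1985).
\bibitem{DE} I. Dumitriu and A. Edelman, J. Math. Phys. \textbf{43}, 5830 (2002).
\bibitem{CT} E.~J. Cand\`es and T. Tao, IEEE Trans. Inf. Theory \textbf{52}, 5406 (2006).
\bibitem{FS} O.~N. Feldheim and S. Sodin, Geom. Funct. Anal. \textbf{20}, 88 (2010).
\bibitem{KPC} E. Katzav and I. P\'erez Castillo, \emph{Large deviations of the smallest eigenvalue of the Wishart-Laguerre ensemble}, arXiv:1005.5058 (2010).
\bibitem{DM} D.~S. Dean and S.~N. Majumdar, Phys. Rev. Lett. \textbf{97}, 160201 (2006).
\bibitem{MV} S.~N. Majumdar and M. Vergassola, Phys. Rev. Lett. \textbf{102}, 060601 (2009).
\bibitem{BG} G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields \textbf{108}, 517 (1997).
\bibitem{HP} F. Hiai and D. Petz, Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{1}, 633 (1998).
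\bibitem{BDG} G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields \textbf{120}, 1 (2001).
\bibitem{WZ} S. Wang and Q. Zeng, \emph{Lower tail large deviations of the extreme eigenvalue of $\beta$-ensembles}, arXiv:2611.41242 (2026).
\bibitem{Forrester} P.~J. Forrester, \emph{Large deviation eigenvalue density for the soft edge Laguerre and Jacobi $\beta$-ensembles}, arXiv:1201.3055 (2012).
\bibitem{Stojnic} M. Stojnic, \emph{An RDT based approach to large deviations of Wishart and Wigner matrices spectral edges}, arXiv:2606.25501 (2026).
\bibitem{RRV} J.~A. Ram\'irez, B. Rider and B. Vir\'ag, J. Amer. Math. Soc. \textbf{24}, 919 (2011).
\bibitem{LR} M. Ledoux and B. Rider, Electron. J. Probab. \textbf{15}, 1319 (2010).
\bibitem{BBBK} J. Baslingker, R. Basu, S. Bhattacharjee and M. Krishnapur, \emph{Optimal tail estimates in $\beta$-ensembles and applications to last passage percolation}, arXiv:2405.12215 (2024).
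\bibitem{GNR} F. Gamboa, J. Nagel and A. Rouault, J. Funct. Anal. \textbf{270}, 509 (2016).
\bibitem{DP} I.~S. Dhillon and B.~N. Parlett, Linear Algebra Appl. \textbf{387}, 1 (2004).
\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems} (Springer, 1984).
\bibitem{RR} J.~A. Ram\'irez and B. Rider, Commun. Math. Phys. \textbf{288}, 887 (2009); erratum \textbf{307}, 561 (2011).
\bibitem{RRZ} J.~A. Ram\'irez, B. Rider and O. Zeitouni, \emph{Hard edge tail asymptotics}, arXiv:1109.4121 (2011).
\bibitem{Borell} C. Borell, Invent. Math. \textbf{30}, 207 (1975).
\end{thebibliography}
\end{document}
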